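# On the Degree of the Dirichlet Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Bayesian network is commonly learned by maximizing a marginal likelihood. For complete discrete data and independent Dirichlet priors with fixed, strictly positive weights, Steck and Jaakkola showed that this score is of order $\alpha^d$ as the scale parameter $\alpha$ tends to zero, where $d$ is the effective number of parameters. In this paper we obtain their result by counting degrees. The score is a ratio of two polynomials in $1/\alpha$, and the degree of the denominator exceeds that of the numerator by $d$. The argument needs no limit theorem for Dirichlet distributions, no asymptotics of the Gamma function, and no case analysis of predictive probabilities. The same two polynomials also give the leading constant and the limit of a large scale parameter.

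## 1 Introduction

A prior over the parameters of a Bayesian network also influences which graph is learned. For complete discrete data and a product of Dirichlet priors with fixed positive weights, Steck and Jaakkola [10] determined this influence in the limit of a small scale parameter: graphs are ranked first by their *effective number of parameters*. The sensitivity to the scale parameter was studied further in [6, 8, 9, 11], and the corresponding limit for hierarchical loglinear models in [5].

We give a short proof of Propositions 1 and 2 of [10]. Its one input is the standard predictive rule, which we derive in Section 2. The proof, in Section 3, substitutes $t=1/\alpha$ into this rule and reads off a degree. We also compare it there with the original derivation and with the Gamma-function calculation, the shortest alternative known to us. The gain over the latter is modest, as that calculation is itself only a few lines long. Two informally worded clauses in [10] are false if taken literally. We prove their precise forms, and Section 4 gives counterexamples to the literal ones.

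## 2 Prediction with Regularized Parameters

Our assumptions are those of [4, 10]. The variables $X_1,\dots,X_n$ have finitely many states. A structure $m$ is a directed acyclic graph on these variables, in which $X_i$ has parents $\Pi_i$. An empty set of parents is regarded as having a single joint state. The data $D$ are a fixed sequence of $N\ge1$ complete data points. Given the parameters $\theta$, they are modeled as independent draws from $\prod_i\theta_{x_i|\pi_i}$.

The vectors $\theta_{\cdot|\pi_i}$, one for each variable and parent state, are independent a priori, with Dirichlet densities

$$
p(\theta_{\cdot|\pi_i})\;\propto\;\prod_{x_i}\theta_{x_i|\pi_i}^{\,\alpha\,p(x_i,\pi_i)-1}. \tag{1}
$$

Here $\alpha>0$ is the *scale parameter*, and each $p(X_i,\Pi_i)$ is a strictly positive distribution that does not depend on $\alpha$. We write $p(\pi_i)=\sum_{x_i}p(x_i,\pi_i)$. Uniform distributions are the usual choice [1], but we do not require them.

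The likelihood is $\prod_{i,x_i,\pi_i}\theta_{x_i|\pi_i}^{N_{x_i,\pi_i}}$, where $N_{x_i,\pi_i}$ are the cell counts. Multiplying by it adds the counts to the exponents in Eq. 1, so the vectors remain independent and Dirichlet a posteriori. The mean of a Dirichlet vector is its normalized vector of hyper-parameters. Hence

$$
E[\theta_{x_i|\pi_i}\mid D,m]=\frac{\alpha\,p(x_i,\pi_i)+N_{x_i,\pi_i}}{\alpha\,p(\pi_i)+N_{\pi_i}}
=\frac{p(x_i,\pi_i)+t\,N_{x_i,\pi_i}}{p(\pi_i)+t\,N_{\pi_i}},\qquad t=\frac1\alpha, \tag{2}
$$

where $N_{\pi_i}=\sum_{x_i}N_{x_i,\pi_i}$. By independence, the predictive probability of a further data point is the product of these ratios over $i$. The reciprocal parameter $t$ is familiar from work on the beta-binomial distribution [3].

## 3 Scoring of Structure

The marginal likelihood $p(D|m)$ is the product of the predictive probabilities of the data points, each given its predecessors. Let $S$ stand for either $(X_i,\Pi_i)$ or $\Pi_i$. Denote by $s^k$ the state of $S$ in the $k^{\text{th}}$ data point, and by $N^{(k-1)}_{s^k}$ the number of earlier data points with this state. Then Eq. 2 gives

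$$
p(D|m)=\prod_{i=1}^n\frac{Q_{X_i,\Pi_i}(t)}{Q_{\Pi_i}(t)},\qquad
Q_S(t)=\prod_{k=1}^N\Big[\,p(s^k)+t\,N^{(k-1)}_{s^k}\Big]. \tag{3}
$$

Each $Q_S$ is a polynomial in $t$. The limit $\alpha\to0$ is therefore governed by leading terms, and the limit $\alpha\to\infty$ by constant terms.

### 3.1 Limit of Small Scale-Parameter

Let $K(S)$ be the number of different states of $S$ that occur in $D$, i.e., the number of nonzero cells in its contingency table. In this notation, the *Effective Number of Parameters* (EP) of [10] reads

$$
d^{(m)}_{\rm EP}=\sum_{i=1}^n\big[K(X_i,\Pi_i)-K(\Pi_i)\big]. \tag{4}
$$

**Proposition 1:** *Under the assumptions of Section 2, every structure $m$ has a constant $c_m>0$ such that*

$$
p(D|m)=c_m\,\alpha^{d^{(m)}_{\rm EP}}\,\big(1+O(\alpha)\big)\qquad\text{as }\alpha\to0. \tag{5}
$$

*The exponent is determined by $m$ and the set of different data points, whatever their multiplicities and whichever strictly positive $p(X_i,\Pi_i)$ are used. If $D$ contains two different data points, then $p(D|m)\to0$ for every $m$. For a fixed, strictly positive prior over the structures, the unnormalized posterior $p(m)\,p(D|m)$ has the same order as $p(D|m)$. The normalized posterior $p(m|D)$ has order $\alpha^{d^{(m)}_{\rm EP}-d_*}$, where $d_*=\min_{m'}d^{(m')}_{\rm EP}$.*

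To prove Eq. 5, note that a factor of $Q_S$ is constant exactly when its data point is the first in its cell, which happens once per nonzero cell. Thus

$$
\deg Q_S=N-K(S). \tag{6}
$$

The denominator in Eq. 3 hence exceeds the numerator in degree by $d^{(m)}_{\rm EP}$. Both have positive leading coefficients, so their ratio is $c_m\,t^{-d^{(m)}_{\rm EP}}(1+O(1/t))$ as $t\to\infty$, with $c_m>0$. This is Eq. 5.

The other assertions are now quickly checked. The numbers $K(S)$ involve neither the multiplicities nor the prior. No term in Eq. 4 is negative, because each observed parent state occurs with some state of $X_i$. If two data points differ, take the first variable $X_i$ in a topological order of $m$ that is not constant in $D$. Its parents are constant, so $K(\Pi_i)=1<K(X_i,\Pi_i)$, and therefore $d^{(m)}_{\rm EP}\ge1$. Finally, multiplying by $p(m)>0$ does not change the order, and the finite sum of positive terms $p(D)=\sum_m p(m)\,p(D|m)$ has order $\alpha^{d_*}$. Dividing by it completes the proof. ∎

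The constant is not needed above, but it can be read off as well. A cell $s$ with count $N_s>0$ contributes the factors $p(s)+jt$, $j=0,\dots,N_s-1$, to $Q_S$. Consequently,

$$
c_m=\prod_{i=1}^n\frac{\prod_{x_i,\pi_i:\,N_{x_i,\pi_i}>0}\;p(x_i,\pi_i)\,(N_{x_i,\pi_i}-1)!}{\prod_{\pi_i:\,N_{\pi_i}>0}\;p(\pi_i)\,(N_{\pi_i}-1)!}. \tag{7}
$$

The use of the sequential product, and the insight that first occurrences determine the exponent, are due to [10]. That derivation takes the limit of each predictive ratio, distinguishing whether the parent state and the child-parent state are old or new, and then counts the ratios that vanish. For the vanishing of $p(D|m)$ it appeals to the convergence of Dirichlet measures to the corners of the simplex [7]. Here the joint case analysis is replaced by Eq. 6, which concerns one table at a time, and the convergence theorem by the choice of a first non-constant variable.

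The other route starts from the closed form of $p(D|m)$ in terms of Gamma functions [4]. Each quotient $\Gamma(N_s+\alpha p(s))/\Gamma(\alpha p(s))$ equals $1$ for a zero count and is asymptotic to $\alpha\,p(s)(N_s-1)!$ otherwise, and one multiplies these estimates. For uniform weights, expansions of $\Gamma$ near zero are used in [11], and the quotients are split into linear factors in [2, 9]. Our proof requires neither the closed form nor estimates for individual cells. It does rest on the same linear factors, so we claim a more economical arrangement of the argument rather than a new mechanism.

We turn to the comparison of two structures $m^+$ and $m^-$. In [10] they differ by one edge $A\leftarrow B$, present only in $m^+$, but this restriction is unnecessary. Define the *Effective Degrees of Freedom* (EDF) as $d_{\rm EDF}=d^{(m^+)}_{\rm EP}-d^{(m^-)}_{\rm EP}$. Dividing two instances of Eq. 5 shows that the Bayes factor equals $(c_{m^+}/c_{m^-})\,\alpha^{d_{\rm EDF}}(1+O(\alpha))$, which proves

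**Proposition 2:** *Under the assumptions of Section 2, any two structures $m^+$ and $m^-$ satisfy, as $\alpha\to0$,*

$$
\log\frac{p(D|m^+)}{p(D|m^-)}\;\to\;
\begin{cases}
-\infty & \text{if } d_{\rm EDF}>0,\\
\log(c_{m^+}/c_{m^-}) & \text{if } d_{\rm EDF}=0,\\
+\infty & \text{if } d_{\rm EDF}<0.
\end{cases} \tag{8}
$$

*For a fixed, strictly positive prior over the structures, the log posterior ratio has the same limits, shifted by the finite constant $\log[p(m^+)/p(m^-)]$.*

As there are finitely many structures, every highest-scoring graph minimizes EP once $\alpha$ is small enough. The conclusions of [10] about extreme graphs follow:

- If every addition of an edge that preserves acyclicity has positive EDF, then deleting an edge always lowers EP, and the *empty* graph is the unique minimizer. This is the case when all joint configurations occur in $D$ and every variable has at least two states. Indeed, then $d_{\rm EDF}=(|A|-1)(|B|-1)|\Pi_A|$, where $|\cdot|$ counts states and $\Pi_A$ are the parents of $A$ in $m^-$.
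- If every such addition has negative EDF, then all minimizers are *complete*, since any other graph admits a further edge along a topological order.

### 3.2 Limit of Large Scale-Parameter

The opposite limit is obtained in [10] from Stirling's approximation. In Eq. 3 it suffices to set $t=0$, where no denominator vanishes:

$$
p(D|m)\;\to\;\prod_{k=1}^N\prod_{i=1}^n\frac{p(x_i^k,\pi_i^k)}{p(\pi_i^k)}\qquad\text{as }\alpha\to\infty. \tag{9}
$$

Every Bayes factor thus has a finite, positive limit. For uniform $p(X_i,\Pi_i)$ the right-hand side is $\prod_i|X_i|^{-N}$ for all $m$, so every log Bayes factor tends to zero.

## 4 Example

Consider two binary variables with uniform $p(X_i,\Pi_i)$. Let $m^-$ be the empty graph and $m^+$ the graph $X_1\to X_2$. The table evaluates Eq. 3 for three data sets, one for each case of Proposition 2. The first and third were also considered in [10].

| data | $p(D\mid m^-)$ | $p(D\mid m^+)$ | $d^{(m^-)}_{\rm EP}$ | $d^{(m^+)}_{\rm EP}$ | Bayes factor as $\alpha\to0$ |
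|---|---|---|---|---|---|
| 00, 11 | $\dfrac{1}{16(1+t)^2}$ | $\dfrac{1}{16(1+t)}$ | 2 | 1 | $\infty$ |
| 00, 01 | $\dfrac{1+2t}{16(1+t)^2}$ | $\dfrac{1}{16(1+t)}$ | 1 | 1 | $1/2$ |
| 00, 01, 10, 11 | $\dfrac{(1+2t)^2}{256(1+t)^2(1+3t)^2}$ | $\dfrac{1}{256(1+t)(1+2t)(1+3t)}$ | 2 | 3 | $0$ |

The table also explains our wording of two clauses of Proposition 1. First, the order is described in [10] as depending on the data only through the number of different data points. This has to mean the numbers $K(S)$ for the individual tables. The first two rows both have two different data points, yet their exponents for the empty graph differ.

Second, the limiting behavior of $p(D|m)$ is said in [10] to carry over to $p(m|D)$. This holds up to the normalizer $p(D)$, which is common to all graphs but depends on $\alpha$. In the first row, a uniform prior over the three structures gives $p(m^+|D)=(1+t)/(3+2t)\to1/2$, although $p(D|m^+)\to0$. The normalizer cancels in posterior ratios, so neither clarification affects the conclusions of [10] about which graphs are favored.

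## References

[1] W. Buntine. Theory refinement on Bayesian networks. *Conference on Uncertainty in Artificial Intelligence*, pages 52–60, 1991.

[2] A. H. C. Correia, J. Cussens, and C. de Campos. On pruning for score-based Bayesian network structure learning. *Conference on Artificial Intelligence and Statistics*, 2020. arXiv:1905.09943.

[3] D. A. Griffiths. Maximum likelihood estimation for the beta-binomial distribution and an application to the household distribution of the total number of cases of a disease. *Biometrics*, 29:637–48, 1973.

[4] D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

[5] G. Letac and H. Massam. Bayes factors and the geometry of discrete hierarchical loglinear models. *Annals of Statistics*, 40:861–90, 2012. arXiv:1103.5381.

[6] M. Scutari. Dirichlet Bayesian network scores and the maximum relative entropy principle. *Behaviormetrika*, 45:337–62, 2018. arXiv:1708.00689.

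[7] J. Sethuraman and R. C. Tiwari. Convergence of Dirichlet measures and the interpretation of their parameter. In S. S. Gupta and J. O. Berger (Eds.), *Statistical Decision Theory and Related Topics III*, pages 305–15, 1982.

[8] T. Silander, P. Kontkanen, and P. Myllymäki. On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. *Conference on Uncertainty in Artificial Intelligence*, 2007. arXiv:1206.5293.

[9] H. Steck. Learning the Bayesian network structure: Dirichlet prior versus data. *Conference on Uncertainty in Artificial Intelligence*, 2008. arXiv:1206.3287.

[10] H. Steck and T. S. Jaakkola. On the Dirichlet prior and Bayesian regularization. *Advances in Neural Information Processing Systems 15*, 2002.

[11] M. Ueno. Robust learning Bayesian networks for prior belief. *Conference on Uncertainty in Artificial Intelligence*, 2011. arXiv:1202.3766.
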